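# CONVERGENCE AND ABSOLUTE CONTINUITY FOR AN ESTIMATOR OF A DISTRIBUTION FUNCTION WHICH GENERATES ITS OWN SAMPLE

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

A kernel estimator of a distribution on $R^d$ is computed, one observation is drawn from it and added to the sample, and this step is repeated indefinitely. For an arbitrary sequence of kernels we give the necessary and sufficient condition for convergence with probability one. The main theorem, again for arbitrary kernels, states that the random limit is purely discrete, purely singular continuous or purely absolutely continuous. It gives the necessary and sufficient condition for each type in terms of one series of independent random vectors.

For nonincreasing bandwidths and a kernel density with mean zero and finite variance, the condition for absolute continuity becomes a numerical series test. For bandwidths $n^{-a}$ and any kernel, even a discrete one, which has a logarithmic moment and whose support spans $R^d$, the limit is absolutely continuous if $ad<1$ and is singular of dimension $1/a$ otherwise. For a bounded kernel density with finite mean, the bandwidths $n^{-1/(2\beta+d)}$, $\beta>0$, produce a density whose Sobolev index is exactly $\beta$.

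## 1. Introduction.

Let $F_n^*$ be the empirical distribution function of points $X_1,\dots,X_n$ of $R^d$, and let $W_n$ be a given distribution function. For $d=1$, Yamato [17] studied the estimator

$$F_n(x)=\frac1n\sum_{j=1}^nW_n(x-X_j),\qquad\text{that is,}\qquad F_n=F_n^**W_n, \tag{1.1}$$

without any restriction on the kernels $W_n$. For a random sample from a continuous distribution he proved that $F_n$ converges uniformly to that distribution with probability one if and only if $W_n$ converges to the unit mass $e_0$ at the origin.

Here the estimator supplies its own observations. We fix $N\ge1$ and points $X_1,\dots,X_N$, and for $n\ge N$ we draw $X_{n+1}$ from $F_n$. Thus

$$X_{n+1}=X_{I_n}+Z_n, \tag{1.2}$$

where $I_n$ is uniform on $\{1,\dots,n\}$, $Z_n$ has the distribution $W_n$, and all these variables are independent.

In the predictive approach to Bayesian inference (Fong, Holmes and Walker [9]) the law of the limit $F$ of such a scheme serves as a posterior distribution. If $W_n=e_0$, then (1.2) is Pólya's urn and $F$ is discrete. Kernels are introduced in the hope that $F$ will have a density. The scheme is also a simple model of an estimator which is refitted to its accumulated output (compare Kazdan et al. [13]). In both settings one wants to know when $F$ exists and what kind of distribution it is.

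When $W_n$ does not depend on $n$, (1.2) is an urn of the kind studied by Mailler and Marckert [16]. For shrinking kernels, sufficient conditions for the convergence of kernel prediction rules were given by Battiston and Cappello [2], by Hilbert [10], and by Christensen, Svardal, Rønneberg and Stoltenberg [6]. The last authors proved absolute continuity on the line for bandwidths $cn^{-a}$, $0<a<1$, and a bounded, symmetric, unimodal kernel density with finite mean. They obtained stronger conclusions for $a<1/2$. To our knowledge no necessary and sufficient condition has been given, either for convergence or for absolute continuity.

We use one letter for a distribution function and its measure. We write $\hat G$ for the characteristic function of $G$, and $G_n\to G$ for weak convergence to a probability distribution. Absolute continuity and singularity refer to Lebesgue measure. The $\sigma$-field generated by the $I_j,Z_j$ with $j<n$ is $\mathcal F_n$. The letters $C,c$ denote positive constants which may change from line to line.

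Let $B_n$ be zero-one variables with $P[B_n=1]=1/(n+1)$, independent of each other and of the $Z_j$. The distribution of $B_nZ_n$ is $V_n=(ne_0+W_n)/(n+1)$. The variance of a truncation of $B_nZ_n$ is at least half its second moment. Hence, by the three series theorem, $\sum B_nZ_n$ converges with probability one if and only if

$$\sum_n\frac1n\int\min(1,|z|^2)\,dW_n<\infty\quad\text{and}\quad\sum_n\frac1n\int_{|z|\le1}z\,dW_n\ \text{ converges}. \tag{S}$$

Under (S) we put $T_n=\sum_{j\ge n}B_jZ_j$ and denote its distribution by $G_n$. Our second condition is

$$\text{every }G_n\text{ has a density }g_n,\quad\text{and}\quad\sum_n\frac{g_n(T_n)}{n^2}<\infty\ \text{ with probability one}. \tag{D}$$

In section 2 we show that $F_n$ converges with probability one if and only if (S) holds and $W_n\to e_0$.

In section 3 we prove the main theorem. Under (S), the limit is absolutely continuous with probability one if (D) holds, and singular with probability one if (D) fails. We also decide when it is discrete and, for $d=1$, when the convergence is uniform.

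In section 4 we evaluate (D) for kernels with a bandwidth. In section 5 we determine the smoothness of the limiting density for power bandwidths and bounded kernel densities with finite mean.

## 2. Convergence.

The first lemma is Yamato's cancellation argument. The martingale used after it appears, in terms of characteristic functions, in [10].

LEMMA 1. *If $H_n\to H$ and $H_n*H_n'\to H$, then $H_n'\to e_0$.*

PROOF. Near the origin $\hat H\ne0$, so that $\hat H_n'\to1$ there. The inequality $1-\operatorname{Re}\hat G(2t)\le4(1-\operatorname{Re}\hat G(t))$ extends this to all $t$. ∎

THEOREM 1. (i) *$F_n^*$ converges with probability one if and only if* (S) *holds. Its limit $F$ then satisfies $E[F\mid\mathcal F_n]=M_n$, where $M_n=F_n^**G_n$.*

(ii) *$F_n$ converges with probability one if and only if* (S) *holds and $W_n\to e_0$. The limit is again $F$.*

PROOF. With $\delta_x$ the unit mass at $x$, we have

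$$F_{n+1}^*-F_n^**V_n=\frac{\delta_{X_{n+1}}-F_n}{n+1}, \tag{2.1}$$

and the right side has conditional mean zero given $\mathcal F_n$.

Suppose (S). Since $G_n=V_n*G_{n+1}$, $M_n$ is a martingale. By applying the martingale convergence theorem to a countable dense subset of $C_0(R^d)$, we find with probability one a vague limit $F$, and $E[F\mid\mathcal F_n]=M_n$. In particular $EF(R^d)=1$, so $M_n\to F$. Since $G_n\to e_0$, we have $F_n^*\to F$. If $W_n\to e_0$, we also have $F_n\to F$.

Conversely, let $F_n^*\to F$ with probability one. Then $EF_n^*\to EF$, while $EF_l^*=EF_k^**V_k*\cdots*V_{l-1}$. By Lemma 1, $V_k*\cdots*V_{l-1}\to e_0$ as $l>k\to\infty$. So $\sum B_nZ_n$ converges in probability, and hence with probability one. This is (S).

Finally let $F_n\to F$ with probability one. For bounded continuous $\kappa$, the averages of the martingale differences $\kappa(X_{j+1})-\int\kappa\,dF_j$ tend to zero. Hence $F_n^*\to F$. Therefore (S) holds, and Lemma 1 gives $W_n\to e_0$. ∎

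From (2.1) and the orthogonality of martingale differences we obtain, for $k\ge N$,

$$E\big[|\hat F(t)-\hat M_k(t)|^2\mid\mathcal F_k\big]=\sum_{j>k}\frac{|\hat G_j(t)|^2}{j^2}\,E\big[1-|\hat F_{j-1}(t)|^2\mid\mathcal F_k\big], \tag{2.2}$$

and consequently

$$E|\hat F(t)|^2\le N^2\sum_{j\ge N}j^{-2}|\hat G_j(t)|^2. \tag{2.3}$$

The same conditions decide whether consistency survives the addition of arbitrarily many generated observations to a true sample.

PROPOSITION 1. *Let $X_1,\dots,X_N$ be a random sample from a continuous distribution function $H$, continued by* (1.2). *Then $\sup_{n\ge N}\sup_x|F_n(x)-H(x)|\to0$ in probability as $N\to\infty$ if and only if* (S) *holds and $W_n\to e_0$.*

PROOF. Suppose the two conditions. By (2.2) and Doob's inequality, $E\sup_{n\ge N}|\hat M_n(t)-\hat M_N(t)|^2\le4/N$. Also $\hat G_n(t)\to1$, $\hat W_n(t)\to1$ and $\hat F_N^*(t)\to\hat H(t)$. Hence

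$$E\sup_{n\ge N}\int|\hat F_n(t)-\hat H(t)|\,e^{-|t|^2}dt\to0.$$

The integral is a metric for weak convergence, and weak convergence to a continuous distribution function is uniform by Pólya's theorem.

Conversely, the stated convergence gives $EF_n=H*V_N*\cdots*V_{n-1}*W_n\to H$ for every choice of $n=n(N)\ge N$. By Lemma 1, $V_N*\cdots*V_{n-1}*W_n\to e_0$. The choice $n=N$ gives $W_N\to e_0$, and (S) then follows as in Theorem 1. ∎

## 3. The type of the limit.

We assume (S) throughout this section. Jessen and Wintner [11] proved that a convergent sum of independent discrete variables has a distribution of pure type. In our case $G_n$ may be of mixed type, but $F$ will be shown to be pure.

Absolute continuity of a random limit amounts to uniform integrability of the conditional densities (see Berti, Pratelli and Rigo [3]). We test this at a point drawn from $F$ together with its line of ancestors, following Kahane and Peyrière [12] and Lyons, Pemantle and Peres [15]. This gives the sufficiency of (D). The necessity comes from a sum of squares, an idea related to the overlap criterion for directed polymers [5], [7].

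We construct (1.2) together with a marked index $L_n$. Let $L_N$ be uniform on $\{1,\dots,N\}$ and $J_n$ uniform on $\{1,\dots,n\}$, independent of each other and of all $B_j,Z_j$. Put

$$(I_n,L_{n+1})=\begin{cases}(L_n,\ n+1)&\text{if }B_n=1,\\ (J_n,\ L_n)&\text{if }B_n=0.\end{cases}$$

Then $X_{L_{n+1}}=X_{L_n}+B_nZ_n$, so that the point

$$\xi=X_{L_n}+T_n$$

does not depend on $n$. It is measurable with respect to the $\sigma$-field $\mathcal S$ generated by $L_N$ and all $B_j$, $B_jZ_j$.

LEMMA 2. *The variables $I_n,Z_n$ have the joint distribution required in* (1.2). *For each $n$, $L_n$ is uniform on $\{1,\dots,n\}$, and $\mathcal F_n$, $L_n$, $T_n$ are independent. The conditional distribution of $\xi$ is $M_n$ given $\mathcal F_n$, and $F$ given $\mathcal F_\infty$.*

PROOF. Suppose that $L_n$ is uniform and independent of $\mathcal F_n$. Given $\mathcal F_n$ and $Z_n$, each value $(i,l)$ of $(I_n,L_{n+1})$ then has probability $1/(n(n+1))$, whether $l=n+1$ or $l\le n$. By induction we obtain the assertions on $I_n$, $Z_n$ and $L_n$. The sum $T_n$ involves only the $B_j,Z_j$ with $j\ge n$. Hence $\xi$ has the conditional distribution $F_n^**G_n$ given $\mathcal F_n$, and we let $n\to\infty$. ∎

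In the next three lemmas every $G_n$ is assumed to have a density $g_n$, taken finite everywhere. By Lemma 2 each $\xi-X_i$ then has a density, so relations valid almost everywhere may be used at these points. Since $G_n=V_n*G_{n+1}$, the functions $u_n=g_n/n$ satisfy

$$u_n=u_{n+1}+\frac1n\,W_n*u_{n+1}\qquad\text{almost everywhere}. \tag{3.1}$$

LEMMA 3. *Let $u_n$ be any nonnegative Borel functions satisfying* (3.1), *and put $m_n(x)=\sum_{i\le n}u_n(x-X_i)$. Then for all $n\ge N$*

$$E[m_n(\xi)\mid\mathcal S]\le m_N(\xi)+\sum_{j>N}B_{j-1}u_j(T_j).$$

PROOF. Condition on $\mathcal S$ and $\mathcal F_n$. On $[B_n=0]$ the pair $(I_n,Z_n)$ keeps its original distribution. By (3.1) the conditional mean of $m_{n+1}(\xi)$ is then $m_n(\xi)$. On $[B_n=1]$ we have $\xi-X_{n+1}=T_{n+1}$, and $u_{n+1}\le u_n$ gives $m_{n+1}(\xi)\le m_n(\xi)+u_{n+1}(T_{n+1})$. The result follows by induction. ∎

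In the rest of this section $u_n=g_n/n$, so that $m_n$ is the density of $M_n$. We put

$$A_n=u_n(T_n),\qquad\alpha_n(x)=u_n(x-X_n).$$

LEMMA 4. *If one of the series*

$$\sum B_{n-1}A_n,\qquad\sum\frac{\min(1,A_n)}{n},\qquad\sum\frac{A_n}{n}$$

*converges with probability one, then so do the other two.*

PROOF. Put $A_n'=\min(1,A_n)$. For $N<k\le l$ let

$$U_k=\sum_{n=k}^lB_{n-1}A_n',\qquad U_k'=\sum_{n=k}^l\frac{A_n'}{n},\qquad U_{l+1}=U_{l+1}'=0.$$

The variable $B_{n-1}$ has mean $1/n$ and is independent of $(A_n',U_{n+1},U_{n+1}')$. Therefore

$$E[U_k';\,U_k\le1]\le E\sum_{n=k}^l\frac{A_n'}{n}1[U_{n+1}\le1]=E\sum_{n=k}^lB_{n-1}A_n'1[U_{n+1}\le1]\le E\min(U_k,2).$$

In the same way $E[U_k;\,U_k'\le1]\le E\min(U_k',2)$. So $U_k\to0$ in probability as $k,l\to\infty$ if and only if $U_k'\to0$ in probability. The terms are nonnegative and the $A_n$ are finite. Hence the assertions for the first two series are equivalent, and they follow from that for the third.

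Suppose that the first two series converge. Then $A_n\to0$ along the infinitely many $n$ with $B_{n-1}=1$. If $B_{n-1}=0$, then $T_n=T_{n-1}$, and $A_n\le A_{n-1}$ by (3.1). Thus $A_n\to0$, and the third series converges with the second. ∎

LEMMA 5. *With probability one, $\sum_n\alpha_n(x)^2<\infty$ for almost all $x$.*

PROOF. By Fubini's theorem it suffices to treat a fixed $x$ such that, with probability one, (3.1) holds at every $x-X_i$.

Colour the index $1$ red and the indices $2,\dots,N+1$ blue. Give each later index $n+1$ the colour of $I_n$. The colours form a Pólya urn, so both proportions have positive limits with probability one.

Let $r_n$ be the sum of $u_n(x-X_i)$ over the red $i\le n$. By (3.1), $r_n$ $(n>N)$ is a nonnegative martingale with mean at most $m_N(x)$. Its increments are

$$r_{n+1}-r_n=\alpha_{n+1}(x)\,1[I_n\text{ is red}]-p_n,$$

where $p_n$ is $\mathcal F_n$-measurable. By Austin's theorem [1], an $L^1$-bounded martingale has square summable increments with probability one. In particular $\sum p_n^2\,1[I_n\text{ is blue}]<\infty$. The conditional Borel–Cantelli lemma gives

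$$\sum_n\min(1,p_n^2)\,P[I_n\text{ is blue}\mid\mathcal F_n]<\infty.$$

These conditional probabilities have a positive limit, so $\sum p_n^2<\infty$. It follows that $\sum\alpha_{n+1}(x)^2\,1[I_n\text{ is red}]<\infty$. The same argument applies with the colours exchanged. ∎

THEOREM 2. *Let $W_n$ be arbitrary kernels satisfying* (S), *and put $q_n=1-W_n\{0\}$.*

(i) *If $\sum q_n/n<\infty$, then $F$ is discrete with probability one.*

(ii) *If* (D) *holds, then $F$ is absolutely continuous with probability one.*

(iii) *In every other case $F$ is singular and has no atoms, with probability one.*

*Thus each of the three conditions is also necessary for its conclusion.*

PROOF. *Atoms.* If $\sum q_n/n<\infty$, then $T_n=0$ for all large $n$. So $\xi$ is one of the $X_i$, and by Lemma 2, $F$ is carried by $\{X_1,X_2,\dots\}$.

Let $\sum q_n/n=\infty$. By a theorem of Lévy [14], a convergent sum of independent real variables has no atoms if the product of the largest atoms of its terms is zero. For almost every $\theta\in R^d$ the largest atom of $\langle\theta,B_jZ_j\rangle$ is $1-q_j/(j+1)$ for all $j$. Hence no $G_n$ has an atom. By Wiener's theorem the average of $|\hat G|^2$ over $[-R,R]^d$ tends to $\sum_xG\{x\}^2$ as $R\to\infty$. Averaging (2.3), we get $E\sum_xF\{x\}^2=0$.

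*Sufficiency of* (D). By Lemmas 3 and 4, the variables $E[m_n(\xi)\mid\mathcal S]$ are bounded by one finite $\mathcal S$-measurable variable $Y$. Therefore, as $R\to\infty$,

$$\sup_nE\int m_n1[m_n>R]\,dx=\sup_nP[m_n(\xi)>R]\le E\min(1,Y/R)\to0.$$

Thus the martingale $m_n$ is uniformly integrable with respect to $P\times dx$ when $x$ is restricted to a bounded set. It converges in mean there. Since $M_n\to F$, its limit is a density of $F$.

*Necessity of* (D). We assume that $F$ has a nonzero absolutely continuous part with positive probability, and deduce (D). This will also complete the proof of (iii).

Let $s_n$ be the mass of the singular part of $G_n$. From $G_n=V_n*G_{n+1}$ we have

$$s_n\le s_{n+1}. \tag{3.2}$$

Let $S$ be a Lebesgue null set carrying all these singular parts. If some $s_k>0$, the event that $T_n\in S$ infinitely often has probability at least $s_k$. By Kolmogorov's zero-one law it has probability one. Then $F$ is carried by the null set $\bigcup_i(X_i+S)$, contrary to the assumption. So every $G_n$ has a density.

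By Lemmas 2 and 5 and the assumption, $\sum\alpha_n(\xi)^2<\infty$ with positive probability. Moreover $\inf_nm_n(\xi)>0$ with probability one. Indeed, let $\tau(x)$ be the first $n$ with $m_n(x)<\varepsilon$. For a ball $O$ of volume $|O|$,

$$P[\xi\in O,\ \tau(\xi)<\infty]=\sum_nE\int_Om_n(x)\,1[\tau(x)=n]\,dx\le\varepsilon|O|.$$

Hence the sums $\Gamma_n=\sum_{N<j\le n}\alpha_j(\xi)^2/m_j(\xi)$ are bounded with positive probability.

For $n>N$ the events $[B_{n-1}=1]$ and $[L_n=n]$ coincide, and on them $A_n=\alpha_n(\xi)$. By Lemma 2 and Bayes' formula, $P[L_n=n\mid\mathcal F_n,\xi]=\alpha_n(\xi)/m_n(\xi)$. Thus

$$E[B_{n-1}A_n\mid\mathcal F_n,\xi]=\Gamma_n-\Gamma_{n-1}.$$

Since $\Gamma_n$ is determined by $\mathcal F_n$ and $\xi$, we get for every $R>0$

$$E\sum_{n>N}B_{n-1}A_n1[\Gamma_n\le R]=E\sum_{n>N}(\Gamma_n-\Gamma_{n-1})1[\Gamma_n\le R]\le R.$$

So $\sum B_{n-1}A_n$ converges with positive probability. Its convergence is a tail event of the independent pairs $(B_j,Z_j)$, and therefore has probability one. Lemma 4 now gives (D). ∎

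We can now state the counterpart of Yamato's theorem on uniform convergence.

PROPOSITION 2. *Let $d=1$, and let the kernels be arbitrary. Then $F_n$ converges uniformly with probability one if and only if* (S) *holds, $W_n\to e_0$, and either $\sum q_n/n=\infty$ or $q_n\to0$.*

PROOF. By Theorem 1 we may assume the first two conditions. If $\sum q_n/n=\infty$, then $F$ is continuous and Pólya's theorem applies.

Let $\sum q_n/n<\infty$. Then $G_n\{0\}\to1$, and $M_n\{X_i\}=E[F\{X_i\}\mid\mathcal F_n]\to F\{X_i\}$ for each $i$. By Scheffé's theorem $F_n^*\to F$ in total variation. If $q_n\to0$, the same follows for $F_n$. Conversely, at an atom $x$ of $F$ we have $F\{x-z\}\to0$ as $z\to0$, $z\ne0$. Hence $F_n\{x\}=(1-q_n)F\{x\}+o(1)$, and uniform convergence forces $q_n\to0$. ∎

## 4. Kernels with a bandwidth.

From now on $Z_n=h_n\zeta_n$, where $h_n>0$ and the $\zeta_n$ are independent with a common distribution $K$. When $K$ has a density, $w_n$ and $f_n$ denote the densities of $W_n$ and $F_n$. For a random sample from a density, Devroye [8] proved that $f_n$ is consistent in $L^1$ if and only if $h_n\to0$ and $nh_n^d\to\infty$. Under (1.2) the second condition is replaced by the convergence of a series.

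LEMMA 6. *Suppose* (S). *If $T_n/\rho_n$ is tight for positive constants $\rho_n$ with $\sum n^{-2}\rho_n^{-d}=\infty$, then* (D) *fails.*

PROOF. Suppose (D), and let $E_n=[g_n(T_n)\ge\eta\rho_n^{-d}]$. For a large $R$ and then a small $\eta$ we have

$$P(E_n^c)\le P[|T_n|>R\rho_n]+C\eta R^d\le1/2\qquad\text{for all }n.$$

By (D) the sum $\sum n^{-2}\rho_n^{-d}1_{E_n}$ is bounded on some event of probability at least $3/4$. But its integral over this event is at least $\frac14\sum n^{-2}\rho_n^{-d}=\infty$. ∎

THEOREM 3. *Let $K$ have a density, mean zero and finite variance. Let $h_n$ be nonincreasing, and put $\sigma_n^2=\sum_{j\ge n}h_j^2/j$. Then* (S) *is equivalent to $\sigma_N<\infty$. In that case the following hold with probability one.*

(i) *$F$ has a square integrable density $f$ if $\sum n^{-2}\sigma_n^{-d}<\infty$. Otherwise it is singular and has no atoms.*

(ii) *If $\sigma_n=O(h_n)$, then $f_n$ converges in $L^1$ if and only if $\sum n^{-2}h_n^{-d}<\infty$.*

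PROOF. The first series of (S) is at least $c\sigma_N^2$, since $h_n\le h_N$. If $\sigma_N<\infty$, then $\sum B_nZ_n$ converges in mean square, $E|T_n|^2\le C\sigma_n^2$, and $h_n\to0$. The singular case of (i) now follows from Lemma 6 and Theorem 2.

Fix $0<\varepsilon<1/2$. As $K$ has a density, there are $R$ and $c$ such that $|\hat K(t)|\le\varepsilon$ for $|t|>R$, and $|\hat K(t)|\le1-c|t|^2$ for $|t|\le R$. Let $k=k(t)$ be the first index $\ge N$ with $h_k|t|\le R$. From $|\hat V_j(t)|\le1-(1-|\hat K(h_jt)|)/(j+1)$ we get

$$|\hat G_n(t)|\le C(n/k)^{1-\varepsilon}|\hat G_k(t)|\qquad(n<k) \tag{4.1}$$

and $|\hat G_n(t)|\le\exp(-c\sigma_n^2|t|^2)$ for $n\ge k$. Since $|\hat G_n(t)|$ is nondecreasing in $n$,

$$\sum_{n<k}n^{-2}|\hat G_n(t)|^2\le Ck^{-1}|\hat G_k(t)|^2\le C\sum_{n\ge k}n^{-2}|\hat G_n(t)|^2.$$

Thus (2.3) gives $E|\hat F(t)|^2\le C\sum n^{-2}\exp(-c\sigma_n^2|t|^2)$. Hence $E\int|\hat F|^2dt\le C\sum n^{-2}\sigma_n^{-d}$, which completes (i).

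In (ii) we have $ch_{2n}\le\sigma_n\le Ch_n$, so the two series converge together. If they diverge, $F$ is singular and $f_n$ cannot converge in $L^1$. Suppose that they converge. Then the $L^2(dt)$-valued martingale $\hat M_n$ converges in norm to $\hat F$ with probability one. Also $|1-\hat K(t)|\le C|t|^2$ gives $|\hat G_n(t)|\ge\exp(-C\sigma_n^2|t|^2)$ for $n\ge3$.

Let $K'$ be a distribution whose characteristic function has compact support. Let $f_n'$ be the density estimator computed from the same points with $K'$ and $h_n$. Its Fourier transform is $\hat M_n(t)$ times $\hat K'(h_nt)/\hat G_n(t)$. This factor is uniformly bounded and tends to one pointwise. Hence $f_n'\to f$ in $L^2$, and by Scheffé's theorem in $L^1$. Finally $\int|f_n-f_n'|$ is at most the $L^1$ distance between the densities of $K$ and $K'$. This distance is arbitrarily small when $K'$ is the convolution of $K$ with a narrow Fejér kernel. ∎

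For example, let $h_n=n^{-1/d}(\log n)^b$ and let $N$ be large. The limit has a density exactly when $b>1/d$. For $0<b\le1/d$ the estimator is consistent for every density under random sampling, and yet it generates a singular distribution.

For power bandwidths Theorem 2 allows us to dispense with a density for $K$.

LEMMA 7. *Let $h_n=n^{-a}$ with $a>0$, let the support of $K$ span $R^d$, and suppose* (S). *For every $b\in(a,a+1)$ there are $\delta>0$ and events $\Omega_n$ such that $P(\Omega_n^c)\le Cn^{-\delta}$ and the measure $P[T_n\in\cdot\,,\ \Omega_n]$ has a density bounded by $Cn^{bd}$.*

PROOF. Choose small balls $O_1,\dots,O_d$ around linearly independent points of the support, so that $\max_i|\langle t,y_i\rangle|\ge c|t|$ whenever $y_i\in O_i$.

Consider the blocks of integers $[J,2J)$, where $J\ge N$ is a power of two, and arrange them in groups of $d$ consecutive blocks. Call a group good if, for each $i$, its $i$-th block contains exactly one $j$ with $B_j=1$, and $\zeta_j\in O_i$ for this $j$. A block contains exactly one $j$ with $B_j=1$ with probability $\frac12\sum_{J\le j<2J}j^{-1}\ge\frac12\log2$. So the groups are good independently, with probabilities bounded away from zero.

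Condition on which groups are good, on all $B_jZ_j$ outside the good groups, and on the value $y$ of the selected $\zeta_j$ in each block of a good group. The selected positions $j$ are then independent, with probabilities proportional to $1/j$ in their blocks. Put $\theta=\langle t,y\rangle$. Comparing the following sum with $\int_J^{2J}x^{-1}e^{i\theta x^{-a}}dx$ and integrating by parts, we have

$$\Big|\sum_{J\le j<2J}j^{-1}e^{i\theta j^{-a}}\Big|\le C\Big(\frac{J^a}{|\theta|}+\frac1J+\frac{|\theta|}{J^{a+1}}\Big).$$

Fix $b'\in(a,b)$ and let $|t|\ge n^b$. Every good group has a block with $c|t|\le|\theta|\le C|t|$. If the group lies in $[|t|^{1/b},|t|^{1/b'}]$, this block contributes to the conditional characteristic function of $T_n$ a factor of modulus at most $C|t|^{-\eta}$, where $\eta>0$ depends only on $a,b,b'$.

Choose an integer $r>d/\eta$. Let $\Omega_n$ be the event that every interval $[x,x^{b/b'}]$ with $x\ge n$ contains at least $r$ good groups. The intervals with $2^{k-1}<x\le2^k$ have at least $ck-C$ groups in common. Therefore

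$$P(\Omega_n^c)\le\sum_{2^k\ge n}Ce^{-ck}\le Cn^{-\delta}.$$

On $\Omega_n$ the conditional characteristic function has modulus at most $C|t|^{-r\eta}$ for $|t|\ge n^b$. Its $L^1$ norm is thus at most $Cn^{bd}$, and Fourier inversion gives the result. ∎

THEOREM 4. *Let $h_n=n^{-a}$ with $a>0$, and let $K$ be any distribution whose support spans $R^d$. Then* (S) *is equivalent to $\int\log(1+|z|)\,dK<\infty$. In that case the following hold with probability one.*

(i) *If $ad<1$, then $F$ is absolutely continuous.*

(ii) *If $ad\ge1$, then $F$ is singular. It is carried by a set of Hausdorff dimension $1/a$, and vanishes on every Borel set of smaller dimension.*

PROOF. For $x\ge0$ we have, uniformly in $n$,

$$\sum_{j\ge n}j^{-1}\min(1,(n/j)^ax)\le C\log(1+x).$$

Also $\sum_{j\ge N}j^{-1}1[j^{-a}x>1]\ge c\log(1+x)-C$. These inequalities give the assertion on (S). The first also gives

$$E\min(1,n^a|T_n|/R)\le C\int\log(1+|z|/R)\,dK,$$

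so that $n^aT_n$ is tight. By Lemma 7 we have $s_n\to0$, and by (3.2) every $G_n$ has a density.

If $ad<1$, choose $b$ in Lemma 7 with $bd<1$. Since $\int u_n\,dx=1/n$,

$$E\min(1,A_n)\le Cn^{-\delta}+Cn^{bd-1}.$$

The second series of Lemma 4 has finite mean. Hence (D) holds, and (i) follows.

Let $ad\ge1$. Singularity follows from Lemma 6 with $\rho_n=n^{-a}$. By tightness, with probability one $|T_{2^k}|\le k2^{-ak}$ for infinitely many $k$. So $F$ is carried by the set of points which, for infinitely many $k$, lie within $k2^{-ak}$ of one of $X_1,\dots,X_{2^k}$. This set has dimension at most $1/a$.

For the lower bound let $0<s<1/a$, so that $s<d$, and choose $b$ with $bs<1$. The functions

$$\tilde u_n(x)=\frac1n\int|x-z|^{-s}\,dG_n(z)$$

are finite almost everywhere and satisfy (3.1). Splitting at the distance $n^{-b}$ and using Lemma 7, we have $E[|T_n-z|^{-s};\Omega_n]\le Cn^{bs}$ for every $z$. Hence $E\min(1,\tilde u_n(T_n))\le Cn^{-\delta}+Cn^{bs-1}$. As $B_{n-1}$ is independent of $T_n$, it follows that $\sum B_{n-1}\tilde u_n(T_n)<\infty$ with probability one. By lower semicontinuity, Lemma 3 and Fatou's lemma,

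$$\int|\xi-z|^{-s}\,dF(z)\le\liminf_n\int|\xi-z|^{-s}\,dM_n(z)<\infty$$

with probability one. So at $F$-almost every point the balls of radius $r$ have mass $O(r^s)$. By the mass distribution principle $F$ vanishes on sets of dimension less than $s$. We let $s$ increase to $1/a$. ∎

Thus the steps $\pm n^{-a}$ on the line produce an absolutely continuous limit for every $0<a<1$, although each $F_n$ is discrete.

Part (i) cannot be obtained by bounding $E\int f^2$, where $f$ is the density of $F$. Indeed, let $K\{0\}=1-q$ with $0<2q<ad<1$. Then $P[|T_N|\le Cn^{-a}]\ge cn^{-q}$, which is incompatible with $g_N\in L^2$. Hence $E\int f^2\ge\int m_N^2=\infty$.

## 5. Smoothness of the limiting density.

The bandwidth $n^{-1/(2\beta+d)}$ is the customary one for estimating a density with $\beta$ derivatives. We show that under (1.2) it creates just this amount of smoothness, even when the kernel is discontinuous. We denote the Hölder spaces by $C^s$ and the $L^2$ Sobolev spaces by $H^s$.

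THEOREM 5. *Let $\beta>0$, $a=1/(2\beta+d)$ and $h_n=n^{-a}$. Let $K$ have a bounded density and a finite mean. Then with probability one $F$ has a density $f$ which belongs to $C^s\cap H^s$ for every $0<s<\beta$ and does not belong to $H^\beta$. If moreover the density of $K$ is Lipschitz, then*

$$P\big[\sup_x|f_n(x)-f(x)|\to0\big]=1.$$

PROOF. The density exists by Theorem 4. We write $\|\cdot\|_p$ for the norm of $L^p(P\times dx)$, where $p$ is a power of two, and $\|\cdot\|$ for the norm of $L^2(dx)$.

*A moment inequality.* For nonrandom functions $v_j$ $(j\ge N)$ put

$$\Phi(v)=Nv_N*F_N^*+\sum_{j>N}v_j*(\delta_{X_j}-F_{j-1}),\qquad[v]^2=\sum_j\|v_j\|^2+\sup_j\|v_j\|_\infty^2.$$

For martingale differences $d_j$ and $p\ge2$, the Burkholder–Rosenthal inequality [4] states that

$$E\Big|\sum d_j\Big|^p\le C_p\,E\Big(\sum E[d_j^2\mid\mathcal F_{j-1}]\Big)^{p/2}+C_p\sum E|d_j|^p.$$

We apply it at each $x$ and integrate. The conditional variances are at most $v_j^2*f_{j-1}(x)$, and $\|v_j^2*f_{j-1}\|_{p/2}\le\|v_j\|^2\|f_{j-1}\|_{p/2}$. Also $\sum\|v_j\|_p^p\le[v]^p$. Therefore

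$$\|\Phi(v)\|_p\le C_p\big(1+\sup_j\|f_j\|_{p/2}\big)^{1/2}[v]. \tag{5.1}$$

Put $G_{j,n}=V_j*\cdots*V_{n-1}$, with $G_{n,n}=e_0$. By (2.1), $f_n=\Phi(v)$ with $v_j=w_n*G_{j,n}/j$ for $j\le n$ and $v_j=0$ for $j>n$. Let $\tau_j$ be the first $l\ge j$ with $B_l=1$, so that $P[\tau_j=l]=j/(l(l+1))$. We have $\|w_l\|_\infty\le Cl^{ad}$ and $ad<1$. Conditioning on $\tau_j$ gives

$$\|w_n*G_{j,n}\|_\infty\le CE\tau_j^{ad}\le Cj^{ad},\qquad\|g_j\|_\infty\le Cj^{ad}.$$

As $\|v_j\|_1\le1/j$, we get $[v]\le C$ uniformly in $n$. Starting from $\|f_n\|_1=1$ and doubling $p$ in (5.1), we see that $\sup_n\|f_n\|_p<\infty$ for every $p$. Hence for all $v$

$$\|\Phi(v)\|_p\le C_p[v]. \tag{5.2}$$

*Smoothness below $\beta$.* Let $\psi_\lambda$ $(\lambda=1,2,4,\dots)$ be the usual Littlewood–Paley kernels, with $\hat\psi_\lambda(t)=\hat\psi_1(t/\lambda)$ supported in $\lambda/2\le|t|\le2\lambda$. Then $f*\psi_\lambda=\Phi(v)$ with $v_j=\psi_\lambda*G_j/j$. The proof of (4.1) used no moments of $K$. With $\varepsilon=a\beta<1/2$ it gives

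$$|\hat G_j(t)|\le C\min(1,\,j|t|^{-1/a})^{1-\varepsilon}. \tag{5.3}$$

Consequently

$$\sum_j\|v_j\|^2\le C\lambda^{d-1/a}=C\lambda^{-2\beta},\qquad\|v_j\|_\infty\le C\lambda^{d-(1-\varepsilon)/a}=C\lambda^{-\beta}.$$

By (5.2), $\|f*\psi_\lambda\|_p\le C_p\lambda^{-\beta}$. So with probability one the $L^p(dx)$ norm of $f*\psi_\lambda$ is $O(\lambda^{-s})$ for all $s<\beta$ and $p=2,4,\dots$. The case $p=2$ gives the assertion on $H^s$. By Bernstein's inequality the supremum norm is at most $C\lambda^{d/p}$ times the $L^p(dx)$ norm, and large $p$ gives the assertion on $C^s$.

*Failure at $\beta$.* Fix $k\ge N$ and put $D=(F-M_k)*\psi_\lambda$. Since $j^aT_j$ is tight, there is $\eta>0$ such that $|\hat G_j(t)|\ge1/2$ for $|t|\le\eta j^a$. Let $J=(2\lambda/\eta)^{1/a}$, with $\lambda$ so large that $J>k$. For $J\le j\le2J$ and $t$ in the support of $\hat\psi_\lambda$ we have

$$|\hat G_j(t)|\ge1/2,\qquad|\hat F_{j-1}(t)|\le|\hat K(h_{j-1}t)|\le1-c.$$

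By (2.2) and Plancherel's theorem, $E[\|D\|^2\mid\mathcal F_k]\ge c\lambda^d/J\ge c\lambda^{-2\beta}$.

On the other hand, $D$ is a sum of $L^2(dx)$-valued martingale differences of norms at most $2\|v_j\|$. Expanding the fourth power one term at a time gives

$$E[\|D\|^4\mid\mathcal F_k]\le C\Big(\sum\|v_j\|^2\Big)^2\le C\lambda^{-4\beta}.$$

By the Paley–Zygmund inequality, $P[\|D\|\ge c\lambda^{-\beta}\mid\mathcal F_k]\ge c$, where $c$ does not depend on $k$ or $\lambda$. For fixed $k$, (5.3) gives $\|M_k*\psi_\lambda\|=o(\lambda^{-\beta})$. Thus the event $\limsup_\lambda\lambda^\beta\|f*\psi_\lambda\|>0$ has conditional probability at least $c$ given any $\mathcal F_k$. By Lévy's zero-one law it has probability one, and on it $f\notin H^\beta$.

*Uniform convergence.* We have $f_n-f=\Phi(v)$, where now $v_j=(w_n-g_n)*G_{j,n}/j$ for $j\le n$ and $v_j=-g_j/j$ for $j>n$. The Lipschitz constant of $w_l$ is at most $Cl^{a(d+1)}$, and $E|Z_n|+E|T_n|\le Cn^{-a}$. Hence $\|w_l*(w_n-g_n)\|_\infty\le Cl^{ad}(l/n)^a$. Put $\delta=\min(a,(1-ad)/2)$. Conditioning on $\tau_j$ again, we obtain for all $j$

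$$\|v_j\|_\infty\le C\sum_{l\ge j}l^{ad-2}\min(1,l/n)^a\le C(nj)^{-\delta}.$$

As $\|v_j\|_1\le2/j$, we have $[v]\le Cn^{-\delta/2}$. By (5.2) and the Borel–Cantelli lemma, for each large $p$,

$$\int|f_n-f|^p\,dx=O(n^{-p\delta/4})\qquad\text{with probability one}. \tag{5.4}$$

The function $f$ is uniformly continuous, and $f_n$ has Lipschitz constant at most $Cn^{a(d+1)}$. So if $|f_n-f|$ exceeds a number $\gamma>0$ somewhere, it exceeds $\gamma/2$ on a ball of radius $c'n^{-a(d+1)}$, where $c'>0$ depends on $f$ and $\gamma$ but not on $n$. For $p\delta/4>ad(d+1)$, (5.4) allows this for only finitely many $n$. ∎
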